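# Trading Hidden State for Exploration in Contextual Bandits: The Effective Number of Items Is min{K, d²/S}

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent recommender summarizes a user in a small hidden state, whereas confidence-based exploration stores a $d\times d$ matrix. We study how well a recurrent policy with $S$ bits of state can explore among $K$ items with $d$-dimensional contexts. For $S$ between nearly linear and nearly quadratic in $d$, the answer is governed by $\kappa=\min\{K,d^2/S\}$. At long horizons $T$, with nearly exact rewards and arbitrary oblivious contexts, the minimax regret is $\tilde\Theta(\sqrt{\kappa T})$. With unit noise it is $\tilde\Theta(\kappa^{1/4}T^{3/4})$ when the candidate list may change $\sqrt T$ times. The same noisy rate holds for unrestricted lists when $K\le d^2/S$ or $S$ is nearly linear. The upper bounds come from a polynomial-time policy that evolves compressed item embeddings and tracks their uncertainty. The lower bounds hold for every architecture.

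## 1 Introduction

Recurrent recommenders are attractive because the state kept for each user is small. Exploration works against this economy, since LinUCB and its relatives remember the second moments of past recommendations (Chu et al. 2011). The recurrent exploration networks (REN) of Wang et al. (2022) combine the two designs. Their analysis lets a recurrent state stand in for the ridge estimate, and it accounts for uncertainty in the item embeddings. Their exploration bonus, however, still uses a $d\times d$ matrix.

How much exploration can the hidden state support by itself? The difficulty is that one underrated item can hide among $K-1$ correctly rated ones. A learner that has forgotten the past contexts seems bound to search for it blindly.

We show that a state holding about $q$ vectors cuts this search down to about $d/q$ items, and that no policy does substantially better. The $q$ vectors define a compressed embedding of each item, whose norm measures what the compression has lost. Context uncertainty, which Wang et al. assume to be known and decaying, thus becomes a quantity that the policy computes and provably reduces.

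Let $\sigma$ be the noise level, and put
$$\rho(\kappa)=\sqrt{\kappa/T}+(\sigma^2\kappa/T)^{1/4},\qquad F(\kappa)=T\rho(\kappa).$$
This paper makes three contributions.

1. We give a policy with $\tilde O(d^2/\kappa)$ bits and regret $\tilde O(F(\kappa))$, for any $\kappa\in[1,d]$. It needs $T\ge(dK)^2$ and at most $\sqrt{\kappa T}/\sigma$ changes of the candidate list. The second condition is vacuous when $\sigma\le T^{-1/2}$.
2. Without either condition, we obtain regret $\tilde O(F(\min\{K,d\}))$ with $\tilde O(d)$ bits. At unit noise this improves the $K^{1/2}T^{3/4}$ guarantee of earlier gradient-based policies to $\min\{K,d\}^{1/4}T^{3/4}$.
3. We prove that every $S$-bit policy has regret $\tilde\Omega(F(\min\{K,d^2/S\}))$, from nearly linear to nearly quadratic $S$. Both upper bounds are therefore optimal up to logarithms.

One regime is left open: noisy rewards together with rapidly changing lists and $\min\{K,d\}\gg d^2/S$.

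## 2 Related Work

**Contextual Bandits with Small State.** With unrestricted memory the regret is $\tilde O(\sqrt{dT})$ (Auer 2002; Chu et al. 2011). We borrow the layered elimination of these works. Gradient-based policies achieve $O(K^{1/2}T^{3/4})$ with $O(d)$ stored numbers, even for adaptively chosen contexts (Abe, Biermann and Long 2003; Foster and Rakhlin 2020). The $T^{3/4}$ lower bound of Abe et al. uses fresh orthogonal items, so its dimension grows with $T$. Our hard instance imitates such items inside $\mathbb R^d$. Sketched bandits (Kuzborskij, Cella and Cesa-Bianchi 2019) use intermediate memory, but their guarantees depend on spectral decay and can be linear in $T$. We know of no earlier tight worst-case trade-off among memory, number of items and regret in this model.

**Randomized Uncertainty Estimates.** Training randomly initialized predictors to measure novelty is an established idea (Lu and Van Roy 2017; Burda et al. 2019; Ash et al. 2022). Our cascade is an online relative of repeated halving (Cohen et al. 2015). Our correction step is a perceptron on randomly projected data (Arriaga and Vempala 2006).

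**Memory Lower Bounds.** Quadratic memory barriers are known for parity learning (Raz 2016) and regression (Sharan, Sidford and Valiant 2019). They are also known for feasibility and convex optimization (Blanchard 2024; Menart, Nikolov and Shamir 2026; Yu and Blanchard 2026). Our nested construction is inspired by Blanchard's, and by the rotating tasks of Evron et al. (2022). For Gaussian regression, OpenAI (2026) bounds the information in an $S$-bit message by roughly $O(S/d+d)$. Hiding one good item among $d^2/S$ requires, in our measurement model, a bound without the additive $d$. Lemma 6 provides it.

## 3 Audited Recurrent Exploration

### 3.1 Notation and Recurrent Policies

In round $t$ the policy sees a list $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$, with $K\ge2$. It recommends an item $k_t$ and receives a reward $r_t$. The horizon is divided into at most $n$ intervals, called *sessions*, on which the list is constant. The policy is told when a session starts. Taking $n=T$ leaves the lists unrestricted.

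An *$S$-bit policy* carries only a state $M\in\{0,1\}^S$ between rounds. Within a round it may use $t$, the problem parameters, that round's observations, fresh randomness and unlimited computation. This covers every finite-precision recurrent network, provided that weights updated online are counted as state.

We write $|\cdot|$ for the Euclidean norm and $\Lambda=\ln(dKT)$. The letters $c,C$ denote positive absolute constants, and tildes hide powers of $\Lambda$. We put $\lambda=C_0\Lambda$ for a sufficiently large constant $C_0$.

### 3.2 Recurrent Cells and Their Context Uncertainty

A *cell* has a step size $\eta\le1$, a threshold $\tau$, and a state $(\theta,W,\beta)\in\mathbb R^d\times\mathbb R^{d\times q}\times\mathbb R^q$. Initially $\theta=0$, $\beta=0$, and $W=W_0$ has independent $N(0,1/q)$ entries. An item $x$ has embedding and score
$$\mu=W^\top x,\qquad \hat r=x^\top\theta+\mu^\top\beta .$$
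The item is *uncertain* if $|\mu|>\tau$. *Training* on $(x,r)$ means
$$\theta\leftarrow\theta+\eta(r-x^\top\theta)x,\qquad W\leftarrow(I-\eta xx^\top)W. \tag{1}$$

The bias of $\theta$ undergoes the same linear maps as $W$. As a result, one fixed vector $\beta^*$ corrects the bias on all items at all times, up to about $|\mu|/\sqrt q$.

### 3.3 The Policy

Fix $\kappa\in[1,d]$ and let $\rho=\rho(\kappa)$. We assume $\rho<1$, since otherwise the regret bounds are trivial. Set $q=\lceil\lambda d/\kappa\rceil$ and $J=1+\lceil\log_2KT\rceil$.

There are levels $\ell=1,\dots,\bar\ell$, where $\bar\ell=\lceil\log_2(1/\rho)\rceil$. Level $\ell$ has parameters
$$\epsilon_\ell=2^{-\ell},\quad \eta_\ell=\min\Big\{1,\frac{\epsilon_\ell^2}{\lambda\sigma^2}\Big\},\quad \tau_\ell^2=\frac{d\rho\epsilon_\ell}{32\kappa},\quad L_\ell=\lceil1/\eta_\ell\rceil,\quad a_\ell=\frac{\rho}{8\epsilon_\ell L_\ell}.$$
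Since every $\epsilon_\ell>\rho/2$, we have $\sum_\ell a_\ell L_\ell\le1/2$.

**Cascade.** Each level has $J$ independently initialized cells, with sampling rates $p_j=2^{j-J}$. A cell never uses its own uncertainty to select its own training items, because this would bias $W$. Instead it hands the uncertain items to the next cell, which samples twice as often.

**Audits.** To learn $\beta^*$, the policy occasionally measures one item accurately and checks its score.

**Putting It All Together.** A round is *free* if no earlier audit is still running. Each free round runs Algorithm 1.

> **Algorithm 1: Audited Recurrent Exploration (ARE)**
>
> 1. Set $A_1=[K]$. For $\ell=1,\dots,\bar\ell$:
>    - Set $U=A_\ell$ and visit the cells $j=1,\dots,J$ of level $\ell$ in order.
>    - With probability $\min\{1,p_j|U|\}$, cell $j$ *requests* a uniform item of $U$. That item becomes the proposal, and we go to step 3.
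>    - Otherwise the cell *scores* the items of $U$ that are not uncertain and removes them from $U$.
>    - After the last cell, set $A_{\ell+1}=\{k\in A_\ell:\hat r_k\ge\max_{k'\in A_\ell}\hat r_{k'}-2\epsilon_\ell\}$.
> 2. If there was no request, propose any item of $A_{\bar\ell+1}$.
> 3. Independently select at most one pair $(\ell,k)$, each with probability $a_\ell/K$.
> 4. If no pair is selected, recommend the proposal. If a cell requested it, train that cell.
> 5. If $(\ell,k)$ is selected, run an *audit* for $L_\ell$ rounds, starting now. Abandon it if the session ends first.
>    - If no cell of level $\ell$ scored $k$, repeat the proposal and discard the rewards.
>    - Otherwise repeat $k$ and compute its average reward $\bar r$. If $|\bar r-\hat r_k|>\epsilon_\ell/2$, update the scoring cell by $\beta\leftarrow\beta+\operatorname{sgn}(\bar r-\hat r_k)\,\epsilon_\ell\mu_k/(4\tau_\ell^2)$.

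Since $p_J=1$, a level that makes no request scores all its items.

**Two Variants without Audits.** The *cautious* variant takes $\kappa=d$ and $a_\ell=0$. The *plain* variant takes $\rho=\rho(K)$ and $a_\ell=0$. It has one cell per level, which stores only $\theta$, treats no item as uncertain, and samples at rate $p=1/(\epsilon_\ell\sqrt{\eta_\ell KT})$.

## 4 Theoretical Analysis

We first bound the error of a cell and derive the regret of ARE. We then turn to arbitrary policies. All proofs are in the Appendix.

**Assumption 1.** The parameter $\theta^*$, the sessions and the lists are fixed in advance, with $|\theta^*|\le1$ and $|x_{t,k}|\le1$. The rewards are $r_t=x_{t,k_t}^\top\theta^*+\sigma\xi_t$, where the $\xi_t$ are independent $N(0,1)$ variables and $\sigma\in[1/T,1]$ is known.

The regret is $B(T)=\mathbb E\sum_t(\max_kx_{t,k}^\top\theta^*-x_{t,k_t}^\top\theta^*)$.

### 4.1 Confidence Bound for Compressed Embeddings

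**Lemma 1 (Confidence Bound).** *For each cell put $\beta^*=W_0^\top\theta^*$. With probability at least $1-(dKT)^{-10}$, every cell has $|\beta^*|\le2$, and for every round and listed item $x$,*
$$|x^\top(\theta^*-\theta)-\mu^\top\beta^*|\le\tfrac1{16}\big(\sigma\sqrt{\eta\lambda}+|\mu|\sqrt{\lambda/q}\big), \tag{2}$$
$$|x^\top(\theta^*-\theta)|\le\tfrac1{16}\sigma\sqrt{\eta\lambda}+2|\mu|. \tag{3}$$
*On the same event, every completed level-$\ell$ audit measures the mean reward to within $\epsilon_\ell/16$.*

### 4.2 Regret Bound

Level $\ell$ *errs* in a free round if one of its scores differs from the mean reward by more than $\epsilon_\ell$.

**Lemma 2.** *In ARE and the cautious variant, the expected number of requests at level $\ell$ is at most $1+4Jd/(\eta_\ell\tau_\ell^2)$.*

**Lemma 3.** *In ARE, the expected number of rounds in which level $\ell$ errs is at most*
$$n(L_\ell-1)+\frac{64JK\tau_\ell^2}{a_\ell\epsilon_\ell^2}+O(1).$$

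**Theorem 1.** *ARE can be implemented with $O(\Lambda^4d^2/\kappa)$ bits, and*
$$B(T)\le\tilde O(F(\kappa))\cdot\Big(1+\frac{dK+n\sigma}{\sqrt{\kappa T}}\Big).$$
*The cautious and plain variants use $O(\Lambda^4d)$ bits. For every $n$, their regrets are $\tilde O(F(d))$ and $\tilde O(F(K))$ respectively.*

### 4.3 Lower Bound for Every Recurrent Policy

Define the *deficiency* of $X$ given $Y$ as $\operatorname{def}(X\mid Y)=\mathbb E\,\mathrm{KL}(\mathrm{law}(X\mid Y)\,\|\,\nu)$. The reference $\nu$ is uniform for a unit vector, Haar for a rotation, and $N(0,I)$ for a general vector. We will use data processing and the identity
$$\operatorname{def}(X\mid Y,Y')=\operatorname{def}(X\mid Y)+I(X;Y'\mid Y).$$

The first lemma shows that revealing a single vector removes all directions of high variance, at a small *relative* cost. It is in the spirit of the measure decompositions of Eldan (2020). Its proof uses the optimality conditions for mixture likelihoods (Lindsay 1983).

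**Lemma 4 (Centering).** *Let $X\in\mathbb R^m$ have finite second moment and deficiency. Let $\gamma\in(0,1/2]$, and let $s_0\le1$ be a power of two. There is a pair $(w,s)$, jointly distributed with $X$, with $w\in(s_0/\sqrt m)\mathbb Z^m$ and $s\in\{1,1/2,\dots,s_0\}$, such that:*

1. $\operatorname{def}(X\mid w,s)\le\operatorname{def}(X)/(1-\gamma)$;
2. $\mathbb E[(X-w)(X-w)^\top\mid w,s]\preceq(18s^2/\gamma)I$;
3. $\Pr(|X-w|^2\le ms^2/4\mid w,s)\le e^{-0.3\gamma m}$ *whenever* $s>s_0$.

The next lemma adapts the heat-flow proof of Brascamp–Lieb inequalities (Carlen, Lieb and Loss 2004; Barthe et al. 2011). Here the direction may depend on the rotation.

**Lemma 5.** *Let $V\in SO(m)$, $X$ and $Y$ be jointly distributed, with $m\ge3$. Let $e=e(X,Y)$ have norm $0$ or $1$, and suppose $\mathbb E[ee^\top\mid Y,V]\preceq\omega I$. Then*
$$I(X;Ve\mid Y)\le\ln2+\Big(\sqrt{I(X;V\mid Y)}+\sqrt{2\omega\operatorname{def}(V\mid Y)}\Big)^2.$$

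For a unit vector $v\in\mathbb R^m$, let $\operatorname{blur}(v)$ be the direction of $\chi v+\delta(\zeta_1+\zeta_2)$. Here $\chi\sim\chi_m$ and $\zeta_1,\zeta_2\sim N(0,I)$ are fresh and independent, and $\delta\in(0,1/2)$.

**Lemma 6 (Information per Rotation).** *Let a unit vector $u\in\mathbb R^m$, a rotation $V\in SO(m)$ and $Y$ be jointly distributed. Suppose $m\ge3$, $\gamma\in(0,1/2]$ and $me^{-0.3\gamma m}\le\delta^2$. Then*
$$\operatorname{def}(u\mid Y,\operatorname{blur}(Vu))\le\frac{1+\gamma}{1-\gamma}\operatorname{def}(u\mid Y,V)+\frac C{\gamma^2}\Big(\frac{\operatorname{def}(V\mid Y)}m+\ln\frac m\delta\Big).$$

Thus an observer who remembers $S$ bits about $V$ learns only about $S/m$ further nats about $u$ from $Vu$.

**The Hard Instance.** Let $\kappa$ be an integer, and suppose
$$2\le\kappa\le K,\qquad \kappa(S+d\Lambda)\le cd^2/\Lambda^5,\qquad T\ge d^2, \tag{4}$$
with $c$ sufficiently small. Put
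$$\bar P=1+\lceil\log_2T\rceil,\quad m=\lfloor(d-1)/\bar P\rfloor,\quad h=\lfloor m/\kappa\rfloor,\quad \delta=(dT)^{-5},$$
$$n^*=\min\{T,\ 8T/\kappa,\ \sqrt{T/\kappa}/\sigma\},\qquad L=\lfloor T/n^*\rfloor.$$
Let $P$ be the largest integer with $n_0:=2^Ph\le n^*$. Since $1\le h\le\sqrt{T/\kappa}\le n^*\le T$, we have $0\le P<\bar P$.

Draw a Haar rotation $O\in SO((P+1)m)$, with blocks $O^0,\dots,O^P$ of $m$ columns each. Draw an independent uniform unit vector $u_0\in\mathbb R^m$. Set
$$\vartheta=O^0u_0,\qquad \theta^*=\tfrac12(\vartheta,1),\qquad \hat\vartheta=0,$$
padding vectors with zeros to dimension $d$. The operation "round" projects onto the ball of radius $2$ and then onto a fixed $\delta$-net of that ball, of size $e^{O(d\Lambda)}$. The lists are generated by Visit(0).

> **Algorithm 2: Visit($j$)**
>
> If $j<P$, do the following for $\phi=\pi/4$ and then for $\phi=\pi/2$:
> - Draw a fresh Haar rotation $V\in SO(m)$.
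> - Set $(O^j,O^{j+1})\leftarrow(\cos\phi\,O^j-\sin\phi\,O^{j+1}V,\ \sin\phi\,O^jV^\top+\cos\phi\,O^{j+1})$.
> - Set $u_{j+1}\leftarrow\operatorname{blur}(Vu_j)$ and call Visit($j+1$).
>
> If $j=P$ (a *leaf*):
> - Draw $b$ uniformly from $[\kappa]^h$. Let $v_b=h^{-1/2}\sum_{i\le h}\mathbf e_{(i-1)\kappa+b_i}$, where the $\mathbf e_a$ are the standard basis vectors.
> - Draw $Z\in SO(m)$ uniformly subject to $Zv_b=u_P$.
> - Emit $h$ sessions of $L$ rounds. In session $i$, item $k\le\kappa$ is $\frac13(z,-z^\top\hat\vartheta)$ with $z=O^PZ\mathbf e_{(i-1)\kappa+k}$. All other items are zero.
> - Set $\hat\vartheta\leftarrow\operatorname{round}(\hat\vartheta+2^{-P/2}O^Pu_P)$.

The last session is extended to round $T$.

Each call divides the unexplained part of $\vartheta$ equally between its two children. Consequently, in session $i$ of a leaf, item $b_i$ has mean reward close to $\Delta=1/(6\sqrt{n_0})$, and the other items have mean reward close to $0$. In the *ideal experiment* the means are replaced by exactly these values.

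**Lemma 7.** *Run any deterministic $S$-bit policy in the ideal experiment. At the start of every leaf,*
$$\operatorname{def}(u_P\mid O,\hat\vartheta,M)\le C\Lambda^4(S+d\Lambda)/d.$$

**Theorem 2.** *Under (4), every $S$-bit policy has $B(T)\ge cF(\kappa)$ on some instance with at most $\min\{T,\sqrt T/\sigma\}$ sessions.*

### 4.4 Minimax Regret

Let $B^*$ be the smallest worst-case regret of an $S$-bit policy over instances with at most $n$ sessions.

**Theorem 3.** *Let $T\ge(dK)^2$, $n\ge\min\{T,\sqrt T/\sigma\}$ and $C\Lambda^4d\le S\le d^2/(C\Lambda^5)$. Put $\kappa=\min\{K,d^2/S\}$. If $n\sigma\le\sqrt{\kappa T}$ or $K\le d^2/S$, then*
$$B^*=\tilde\Theta\big(\sqrt{\kappa T}+\sigma^{1/2}\kappa^{1/4}T^{3/4}\big).$$
*Without these last two conditions, $\tilde\Omega(F(\kappa))\le B^*\le\tilde O(F(\min\{K,d\}))$. These bounds also match when $S=\tilde O(d)$.*

For example, take $K\ge d$ and $\sigma\le T^{-1/2}$, with unrestricted lists. Then $(B^*)^2S=\tilde\Theta(d^2T)$ throughout the range of $S$. In general, additional state gains at most logarithmic factors until $S$ reaches $d^2/K$. Beyond that point it reduces the regret polynomially, provided $n\sigma\le\sqrt{\kappa T}$.

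## 5 Conclusion

In the regimes of Theorem 3, a recurrent recommender with $S$ bits explores as if it faced $\min\{K,d^2/S\}$ items. The optimal policy uses compressed embeddings together with their uncertainty, as Wang et al. advocate. The results are worst-case and theoretical, and the upper bounds assume oblivious contexts. The main remaining question is whether noisy audits can be replaced by a test that never repeats an item. That would remove the session condition.

## Appendix: Proofs in the Main Paper

### A.1 Confidence Bound for Compressed Embeddings

**Proof of Lemma 1.** Give each cell its own sequence of training noises, and give the audits a separate sequence indexed by round. This does not change the law of the interaction. Order the cells lexicographically by $(\ell,j)$.

The free rounds, and the rounds in which audits start, depend only on the sessions and the coins of step 3. This is why an audit occupies its rounds even when it measures nothing. The set $U$ that a cell receives depends only on earlier cells and coins. Its request depends only on $U$ and its own coins. Its state changes only through its own requests and through audits of items that it scored. By induction along the order, the training items of a cell, and their times, are independent of its own $W_0$ and its own training noises.

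Condition on those items and times. Let $\Pi$ be the product of the matrices $I-\eta xx^\top$ applied so far. By (1),
$$W=\Pi W_0,\qquad \theta^*-\theta=\Pi\theta^*-g,$$
where $g$ is a centered Gaussian vector. Its covariance is at most $\eta\sigma^2I$ by induction, because
$$\eta(I-\eta xx^\top)^2+\eta^2xx^\top\preceq\eta I.$$
Hence $|x^\top g|\le\sigma\sqrt{\eta\lambda}/16$, except with probability $2e^{-\lambda/512}$.

For fixed $y,z$ and $\alpha\in(0,1)$, the chi-square tail bound and polarization give
$$\Pr\big(|z^\top W_0W_0^\top y-z^\top y|>\alpha|z||y|\big)\le4e^{-q\alpha^2/8}.$$
Take $\alpha=\sqrt{\lambda/q}/32$ and $z=\Pi^\top x$, so that $\mu=W_0^\top z$. Applying the bound to the pairs $(z,z)$, $(\theta^*,\theta^*)$ and $(z,\theta^*)$ yields
$$|z|\le2|\mu|,\qquad |\beta^*|\le2,\qquad |z^\top\theta^*-\mu^\top\beta^*|\le|\mu|\sqrt{\lambda/q}/16.$$
These imply (2) and (3).

An audit average has standard deviation $\sigma/\sqrt{L_\ell}\le\epsilon_\ell/\sqrt\lambda$. A union bound over cells, rounds and items completes the proof for large $C_0$. ∎

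### A.2 Regret Bound

We omit the level index where it is fixed.

**Proof of Lemma 2.** Training decreases $\|W\|_F^2$ by at least $\eta|\mu|^2$, and $\mathbb E\|W_0\|_F^2=d$. So in expectation a cell trains on at most $N=d/(\eta\tau^2)$ uncertain items.

Let $N_j$ be the expected total size of the sets received by cell $j$. The cell can pass items on only when $p_j|U|<1$. In such a round it requests each uncertain item with probability $p_j$, and a request is executed with probability at least $1/2$. Hence $N_{j+1}\le2N/p_j$.

Cell $j+1$ therefore makes at most $p_{j+1}N_{j+1}\le4N$ requests in expectation. The first cell makes at most $p_1KT\le1$. ∎

**Proof of Lemma 3.** Work on the event of Lemma 1. We have $\sigma\sqrt{\eta\lambda}\le\epsilon$ and $\tau\sqrt{\lambda/q}\le\epsilon/4$. So the right side of (2) is at most $\epsilon/8$ for every scored item.

No cell changes while an audit runs. Whenever an audit causes an update, we thus have
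$$\operatorname{sgn}(\bar r-\hat r)\,\mu^\top(\beta^*-\beta)\ge\epsilon/4.$$
Since $|\mu|\le\tau$, the update decreases $|\beta^*-\beta|^2$ by at least $\epsilon^2/(16\tau^2)$. The level therefore makes at most $64J\tau^2/\epsilon^2$ updates. The failure event adds at most $T(dKT)^{-10}$ to their expected number.

Suppose the level errs in a round that is not among the last $L-1$ of its session. With conditional probability at least $a/K$, an erroneously scored item is audited. That audit completes, and it causes an update if its measurement is accurate. Dividing the expected number of updates by $a/K$ proves the claim, with the failure event contributing $O(1)$. ∎

**Proof of Theorem 1.** In a free round $t$, let $\ell^*$ be the first level that errs or makes a request. If there is none, let $\ell^*=\bar\ell+1$. Put $G_t=8\cdot2^{-\ell^*}$.

By induction, for $\ell\le\ell^*$ the set $A_\ell$ contains a best item, and all its items have gap at most $8\cdot 2^{-\ell}$. The sets are nested. So the proposal has gap at most $G_t$, and the item repeated in a level-$\ell$ audit has gap at most $G_t+8\epsilon_\ell$. Since step 3 is independent of $G_t$,
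$$B(T)\le\tfrac32\,\mathbb E\sum_{t\text{ free}}G_t+\bar\ell\rho T,$$
$$\sum_{t\text{ free}}G_t\le4\rho T+\sum_\ell8\epsilon_\ell\,(\text{requests}_\ell+\text{errors}_\ell).$$

Write $F=F(\kappa)$. The definition of $\rho$ gives
$$\kappa/\rho\le F,\qquad \kappa\sigma^2/\rho^3\le F,\qquad \max\{1,\sigma/\rho\}\le F/\sqrt{\kappa T}. \tag{5}$$
Also $1/\eta\le1+4\lambda\sigma^2/\rho^2$ and $\epsilon(L-1)\le2\lambda\sigma^2/\rho$. By Lemma 2,
$$\epsilon\,\mathbb E[\text{requests}]\le1+128J\kappa/(\eta\rho)=\tilde O(F).$$
By Lemma 3,
$$\epsilon\,\mathbb E[\text{errors}]\le n\epsilon(L-1)+16JK(d/\kappa)\epsilon L+O(1)=\tilde O\big(dK+(n+dK)\sigma^2/\rho\big).$$
Applying (5) and $\sigma\le1$ gives the bound for ARE.

*Cautious variant.* Here $\beta=0$ and $\tau\le\epsilon/4$. By (3), no level errs on the event of Lemma 1. The requests are bounded as above.

*Plain variant.* The bound on $x^\top g$ in the proof of Lemma 1 still applies. On that event, an error requires $|x^\top\Pi\theta^*|>\epsilon/2$. Training on such an item decreases $|\Pi\theta^*|^2\le1$ by at least $\eta\epsilon^2/4$.

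Items can be scored only when $p|U|<1$, and each is then requested with probability $p$. So in expectation there are at most $4/(p\eta\epsilon^2)+1$ errors and $pKT$ requests. Each level contributes $O(\sqrt{KT/\eta})$, which is $\tilde O(F(K))$ by (5).

*Finite precision.* Round stored numbers to multiples of $(dKT)^{-C}$ and clip them at $(dKT)^C$. Clipping has negligible probability, and the independence argument of Lemma 1 is unaffected.

The linear maps in (1) are contractions. So the stored $\theta$ and $W$ stay within $(dKT)^{-C/2}$ of the exact recursions driven by the same training data. Apply the preceding proofs to those exact recursions. All thresholds and potential decrements are at least inverse polynomial in $dKT$, so for large $C$ only constant factors change.

There are $O(\Lambda^2)$ cells with $O(dq\Lambda)$ bits each, and one audit record. This totals $O(\Lambda^4d^2/\kappa)$ bits. The plain variant needs only $O(\Lambda^2d)$. ∎

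### A.3 Lower Bound for Every Recurrent Policy

**Proof of Lemma 4.** For $a=(w,s)$, let $\varphi_a$ be the density of $N(w,s^2I)$ and let $k_a=\varphi_a^\gamma$. Among subprobability vectors $Q$ on the allowed pairs, maximize
$$\mathbb E\ln f_Q(X),\qquad f_Q=\sum_aQ(a)k_a.$$

The domain is compact under pointwise convergence. The $k_a$ are uniformly bounded and vanish pointwise as $|w|\to\infty$. By Fatou's lemma the objective is upper semicontinuous, and it is finite at the point mass on $a_0=(0,1)$. A maximizer therefore exists, and it has total mass one. By measurable selection it can be chosen measurably in the law of $X$. Write $f=f_Q$ for it.

Differentiating toward the point mass on $a$, using monotone convergence, gives $\mathbb E[k_a(X)/f(X)]\le1$. Averaging over $Q$ shows that equality holds whenever $Q(a)>0$.

Given $X$, draw $a$ with probability $Q(a)k_a(X)/f(X)$.Ips marginal is $Q$, and the posterior of $X$ has density $k_a/f$ relative to its prior. Hence, for every allowed $a'$,
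$$\mathbb E[k_{a'}(X)/k_a(X)\mid a]\le1. \tag{6}$$

For part 1, comparison with the point mass on $a_0$ gives
$$I(X;a)=\mathbb E\ln\frac{k_a(X)}{f(X)}\le\gamma\,\mathbb E\ln\frac{\varphi_a(X)}{\varphi_{a_0}(X)}\le\gamma\operatorname{def}(X\mid a).$$
The last step is the nonnegativity of $\mathrm{KL}(\math3{}\mathrm{law}(X\mid a)\,\|\,\varphi_a)$. The quantity $I(X;a)$ is finite, and $\operatorname{def}(X\mid a)=\operatorname{def}(X)+I(X;a)$. Part 1 follows.

For part 2, use (6) with $a'=(w\pm y,s)$ for a lattice vector $y$. This gives
$$\mathbb E[\cosh(\gamma\,y^\top(X-w)/s^2)\mid a]\le e^{\gamma|y|^2/(2s^2)}.$$
Let $\Sigma$ be the matrix in part 2. If $|y|\le2s$, the exponent on the right is at most one, and so $y^\top\Sigma y\le2s^2|y|^2/\gamma$. Every vector of norm $s$ lies within $s/2$ of a lattice vector. Therefore
$$\|\Sigma\|^{1/2}\le\tfrac32s\sqrt{2/\gamma}+\tfrac12\|\Sigma\|^{1/2},$$
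which is part 2.

For part 3, take $a'=(w,s/2)$. On the stated event, $k_{a'}/k_a\ge e^{\gamma m(\ln2-3/8)}\ge e^{0.3\gamma m}$. Now apply Markov's inequality to (6). ∎

**Proof of Lemma 5.** We may assume that the right side is finite. Identify the tangent vectors at $V$ with $V\Gamma$ for antisymmetric $\Gamma$, with norm $|\Gamma|^2=\frac12\|\Gamma\|_F^2$. Note that $|\Gamma e|\le|\Gamma|$.

Let $f_t$ be the heat flow of a density $f$ for this bi-invariant metric. De Bruijn's identity (Bakry, Gentil and Ledoux 2014, Ch. 5) states that
$$\int f\ln f=\int_0^\infty\!\!\int|\nabla f_t|^2/f_t\,dt .$$

Fix a unit vector $e$, and let a bar denote averaging by right multiplication over the stabilizer of $e$. If $V$ has density $f$, then $\operatorname{def}(Ve)=\int\bar f\ln\bar f$. Averaging commutes with the heat flow, and also with the map $f\mapsto(\nabla f)e$. Since $\bar f_t$ is constant along the stabilizer, $|\nabla\bar f_t|=|(\nabla\bar f_t)e|$. Convexity of $(x,y)\mapsto|y|^2/x$ then gives
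$$\operatorname{def}(Ve)\le\int_0^\infty\!\!\int|(\nabla f_t)e|^2/f_t\,dt. \tag{7}$$

Run an independent Brownian motion $V_t$ started at $V$. Let $V_t\Gamma_t$ be the gradient at $V_t$ of the log-density of $V_t$ given $(X,Y)$. Let $V_t\Gamma'_t$ be the same gradient given $Y$ only. Then $\Gamma'_t=\mathbb E[\Gamma_t\mid V_t,Y]$, so de Bruijn's identity yields
$$\int_0^\infty\mathbb E|\Gamma'_t|^2dt=\operatorname{def}(V\mid Y),\qquad \int_0^\infty\mathbb E|\Gamma_t-\Gamma'_t|^2dt=I(X;V\mid Y).$$
Given $(Y,V)$, the matrix $\Gamma'_t$ is independent of $e$. Hence $\mathbb E|\Gamma'_te|^2\le2\omega\,\mathbb E|\Gamma'_t|^2$.

Compare the law of $Ve$ given $(X,Y)$ with the equal mixture of the uniform law and a point mass at zero. By (7),
$$I(X;Ve\mid Y)\le\ln2+\int_0^\infty\mathbb E|\Gamma_te|^2dt.$$
Write $\Gamma_t=(\Gamma_t-\Gamma'_t)+\Gamma'_t$ and apply Minkowski's inequality. ∎

**Proof of Lemma 6.** Assume that the right side is finite, and put $D=\operatorname{def}(u\mid Y,V)$. Let $X=\chi u$, with the $\chi$ used by the blur. Then $\operatorname{def}(X\mid Y,V)=D$ and $\mathbb E|X|^2=m$.

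Apply Lemma 4 to the law of $X$ given $(Y,V)$, with $s_0\in(\delta/(2\sqrt m),\delta/\sqrt m]$. Define
$$w'=Vw+\delta\zeta_1,\qquad z=V(X-w),\qquad y=z+\delta\zeta_2,\qquad Y'=(Y,w,s,w').$$
The blurred vector is the direction of $y+w'$. It therefore suffices to bound $\operatorname{def}(X\mid Y',y)$.

Given $(Y,V,w,s)$, the vector $w'$ is independent of $X$. So part 1 of Lemma 4 gives
$$\operatorname{def}(X\mid Y',V)\le D/(1-\gamma).$$
Part 2 gives $\mathbb E|w|^2\le Cm/\gamma$, and the hypothesis implies $\gamma\ge1/m$. The entropy of $(w,s)$ is thus at most $Cm\ln(m/\delta)$. By the capacity of the Gaussian channel, so is $I(V;w'\mid Y,w,s)$. Hence
$$\operatorname{def}(V\mid Y')\le\operatorname{def}(V\mid Y)+Cm\ln(m/\delta).$$

Let $e=(X-w)/|X-w|$ if $|X-w|^2>ms^2/4$, and let $e=0$ otherwise. By part 2, Lemma 5 applies to $(V,X,Y')$ with $\omega=72/(\gamma m)$. It gives
$$I(X;Ve\mid Y')\le\ln2+(1+\gamma)I(X;V\mid Y')+\frac{C}{\gamma^2m}\operatorname{def}(V\mid Y').$$

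If $Ve\ne0$, then $z$ lies on the known line through $Ve$. If $Ve=0$, we use that the Gaussian channel carries at most half its expected signal-to-noise ratio. Together these give
$$I(X;y\mid Y',Ve)\le\tfrac12\ln\Big(1+\frac{18m}{\gamma\delta^2}\Big)+\frac{\mathbb E[|z|^2\mathbf 1_{e=0}]}{2\delta^2}\le C\ln\frac m\delta.$$
The last step uses part 3, by which $\mathbb E[|z|^2\mathbf 1_{e=0}]\le\frac m4(s_0^2+e^{-0.3\gamma m})\le\delta^2/2$.

Finally,
$$\operatorname{def}(X\mid Y',y)\le\operatorname{def}(X\mid Y')+I(X;Ve\mid Y')+I(X;y\mid Y',Ve).$$
Substitute the bounds above, and use $\operatorname{def}(X\mid Y')+I(X;V\mid Y')=\operatorname{def}(X\mid Y',V)$. ∎

**Proof of Lemma 7.** Let $D_j$ be the largest value of $\operatorname{def}(u_j\mid O,\hat\vartheta,M)$ at the entry of a call Visit($j$). We have $D_0=0$.

Consider a rotation inside Visit($j$). It changes $O$ to $O'=OR$, where $R$ is a rotation determined by $V$ and $\phi$. Put $Y=(O',\hat\vartheta,M)$, and let $D=\operatorname{def}(u_j\mid O,\hat\vartheta,M)$ just before the rotation.

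The pair $(Y,V)$ carries the same information as $(O,\hat\vartheta,M,V)$, and $V$ is fresh. Hence $\operatorname{def}(u_j\mid Y,V)=D$. Rotation and blurring preserve the uniform law, so the child starts with
$$\operatorname{def}(u_{j+1}\mid Y)\le\operatorname{def}(u_{j+1}\mid Y,V)\le D.$$

The frame $O$ is always marginally Haar, so $O'$ is independent of $V$. It follows that
$$\operatorname{def}(V\mid Y)=I(V;\hat\vartheta,M\mid O')\le S+Cd\Lambda.$$

In the ideal experiment, the whole child call is generated from $(Y,u_{j+1})$ and fresh randomness. Apply Lemma 6 with $\gamma=1/\bar P$. Its hypothesis holds because (4) forces $d\ge C\Lambda^6$. When the child returns, the deficiency of $u_j$ given the current $(O,\hat\vartheta,M)$ is therefore at most
$$\frac{1+\gamma}{1-\gamma}D+E,\qquad E=C\Lambda^3(S+d\Lambda)/d.$$

There are only two children, so $D_{j+1}\le\frac{1+\gamma}{1-\gamma}D_j+E$. Since $\big(\frac{1+\gamma}{1-\gamma}\big)^{\bar P}\le9$, we conclude that $D_P\le9\bar PE$. ∎

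**Proof of Theorem 2.** The instance is drawn independently of the policy, so we may fix the policy's random seed. We have $|\theta^*|\le1$, and all contexts have norm at most $\sqrt5/3$. There are $n_0\le n^*\le\min\{T,\sqrt T/\sigma\}$ sessions.

*Step 1: the real and ideal experiments are close.* A rotation satisfies the identity
$$O^ju=\cos\phi\,O'^{\,j}u+\sin\phi\,O'^{\,j+1}Vu.$$
Suppose first that there is no blurring or rounding. By induction, $\vartheta-\hat\vartheta=\sum_j\alpha_jO^ju_j$ with $\sum_j\alpha_j^2\le1$. On entry to Visit($j$) we have $\alpha_j=2^{-j/2}$ and $\alpha_i=0$ for $i>j$. On exit we have $\alpha_j=0$.

Each blur perturbs this identity by at most $2\delta|\zeta_1+\zeta_2|/\chi$, which has expectation at most $5\delta$. Each rounding adds at most $\delta$, because $\vartheta-\sum_j\alpha_jO^ju_j$ lies in the ball of radius $2$. The total perturbation $\mathcal E$ thus satisfies $\mathbb E\mathcal E\le11T\delta$.

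At a leaf, item $k\le\kappa$ of session $i$ has mean reward $\frac16z^\top(\vartheta-\hat\vartheta)$. This is within $\mathcal E$ of
$$\tfrac16\,2^{-P/2}z^\top O^Pu_P=\Delta\,\mathbf 1_{k=b_i}.$$
Given the instance, the two experiments are within total variation distance $\sqrt T\mathcal E/(2\sigma)$. Since $\sigma\ge1/T$, their expected regrets differ by $O(T^{7/2}\delta)$, which is negligible.

*Step 2: the good items are hidden.* Fix a leaf of the ideal experiment and write $Y=(O,\hat\vartheta,M)$ for the values at its start. Since $h\ge cd/(\Lambda\kappa)$, Lemma 7 and (4) give $\operatorname{def}(u_P\mid Y)\le h/32$.

If $u_P$ were uniform given $Y$, then $b$ would be independent of $(Y,Z)$. By data processing and the independence of the $b_i$,
$$\sum_{i\le h}I(b_i;Y,Z,b_{<i})=I(b;Y,Z)\le h/32.$$
The policy's state and list at the start of session $i$ are generated from $(Y,Z,b_{<i})$ and independent noise. By Pinsker's inequality, making $b_i$ independent of them changes the expected fraction of optimal recommendations by at most $1/8$, on average over $i$.

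*Step 3: one session is too short.* Now let $b_i$ be independent and uniform, and argue as in Auer et al. (2002). Let $\mathbb P_k$ be the law of the session's $L$ recommendations when $b_i=k$. Let $\mathbb P_0$ be their law when all means are zero. The expected fraction of optimal recommendations is at most $1/\kappa+\kappa^{-1}\sum_k\mathrm{TV}(\mathbb P_0,\mathbb P_k)$.

The two laws can be coupled until item $k$ is first recommended. Their divergence is $\Delta^2/(2\sigma^2)$ times the expected number of recommendations of $k$ under $\mathbb P_0$. These two facts give
$$\frac1\kappa\sum_k\mathrm{TV}(\mathbb P_0,\mathbb P_k)\le\min\Big\{\frac{L-1}\kappa,\ \frac\Delta{2\sigma}\sqrt{\frac L\kappa}\Big\}.$$
By the definition of $n^*$ and because $n_0>n^*/2$, we have $L=1$, or $L\le\kappa/8$, or $L\le2\kappa\sigma^2n_0$. In each case the minimum is at most $1/8$.

The expected fraction of optimal recommendations is therefore at most $\frac12+\frac18+\frac18=\frac34$. The ideal regret is at least
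$$\tfrac14\Delta n_0L\ge cT/\sqrt{n^*}\ge cF(\kappa).$$
By Step 1, some fixed instance has real regret of this order. ∎

### A.4 Minimax Regret

**Proof of Theorem 3.** Multiplying the argument of $F$ by $a\ge1$ multiplies $F$ by at most $\sqrt a$.

For the lower bound, apply Theorem 2 with the integer $\min\{K,\lfloor cd^2/(\Lambda^5S)\rfloor\}$. In the stated range of $S$, this integer is at least $2$, satisfies (4), and is $\tilde\Omega(\kappa)$.

For the upper bound when $K\le d^2/S$, use the plain variant. When $K>d^2/S$ and $n\sigma\le\sqrt{\kappa T}$, run ARE with parameter $C\Lambda^4d^2/S\in[1,d]$. It fits in $S$ bits, and the last factor in Theorem 1 is at most $3$. For general $n$, use the better of the two variants without audits. ∎
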